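\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lG}{\lesssim_\Gamma}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Critical Dimension for the Random Feature Approximation of Two-layer Neural Networks Trained on Random Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A very wide two-layer ReLU network with zero initial output weights follows its random feature model throughout training. We determine, up to logarithms, how wide it has to be when it is trained on $n$ random labels on the sphere of $\RR^d$, with $d$ fixed. For $d\ge6$, width $n\,\mathrm{polylog}(n)$ suffices, which is nearly the least width at which the random feature model can fit the labels. For $d\le5$ the threshold is $n^{(d+4)/(2d-2)}$. Above the threshold, the relative difference between the two models on the training set tends to zero uniformly in time. The training error also tends to zero, and the models agree at most test points during the fit. Between $n$ and the threshold, the relative difference stays bounded away from zero.
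\end{abstract}

\section{Introduction}

E, Ma and Wu \cite{EMW} compared a two-layer ReLU network, with both layers trained, to the random feature model obtained by freezing its first layer. They proved that for small initial output weights the two stay close for all time, if the width $m$ is large enough. Their condition requires at least $m\gtrsim n^6$ for $n$ samples. The random feature model itself needs only about $n$ neurons to fit the data. This leaves a natural question. \emph{Once the random feature model is wide enough to fit the labels, does the network automatically follow it?}

We answer this question for uniform inputs on the sphere and random labels, as in the first experiment of \cite{EMW}. The answer is yes for $d\ge6$ and no for $d\le5$. Up to logarithmic factors, the required width is
\[
m_*=\max\big\{n,\;n^{\frac{d+4}{2d-2}}\big\},
\qquad\qquad
\begin{array}{c|ccccc}
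d&2&3&4&5&\ge6\\ \hline
m_*&n^3&n^{7/4}&n^{4/3}&n^{9/8}&n
\end{array}
\]
Theorem \ref{thm:upper} shows that this width is sufficient, and Theorem \ref{thm:lower} shows that it is necessary.

The exponent has a simple heuristic explanation. Neighboring samples are at distance $h=n^{-1/(d-1)}$. Fitting noise at this resolution takes output weights of size $a\approx h^{-(d+2)/2}/m$. The force on a neuron varies on the scale $h$, and it moves the neuron by about $a^2/h$. The features are therefore effectively frozen when $a\ll h$, that is, when $m\gg h^{-(d+4)/2}$. This exceeds $n=h^{-(d-1)}$ exactly when $d<6$.

The usual proof, which keeps every neuron near its initial position and the Gram matrix nondegenerate, does not reach these widths. We control only most of the neurons, and have to allow the others to vacate whole regions of the sphere. The main tool is that the force field is nearly a piecewise polynomial, uniformly over all residuals. For the lower bound, we show that a network with the outputs of the random feature model must approximately conserve a certain sum over its neurons. A Gaussian computation shows that this sum does change.

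\subsection{Related work}

Closeness to a kernel method was established in \cite{Du,COB,EMW} under conditions on the least eigenvalue of a Gram matrix. The widths needed for convergence were later reduced in several parametrizations \cite{OS,Ng,MOSW}, and nearly minimal over-parametrization was reached for smooth networks on high-dimensional data \cite{BAM}. In fixed dimension the normalized least eigenvalue $\lambda_n$ of \cite{EMW} is at most $n^{-(d+2)/(d-1)}$, up to logarithms. Thus $m_*$ is polynomially smaller than even $\lambda_n^{-1}$, whereas \cite{EMW} assumes $m\gtrsim n^2\lambda_n^{-4}$. Finite-time comparisons that avoid the least eigenvalue appear in \cite{BM,BL}. The bounds of \cite{BL} are tight over a class of smooth models, but do not locate the threshold for a given network and data distribution.

The boundary between kernel and adaptive behavior as a function of the initialization scale is studied in \cite{Wil,Luo}. Closest to our question is the numerical work of Ma, Wu and E \cite{MWE}. For targets made of a few neurons, they observed a transition to random feature behavior in the mildly over-parametrized regime. We know of no earlier prediction of $m_*$ or of a critical dimension.

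Two of our tools are adapted from other areas. Lemma \ref{lem:poly} uses Maurey's sampling argument as in proofs of the restricted isometry property \cite{RV}. Lemma \ref{lem:samp} is a sampling inequality of the kind used in scattered data approximation \cite{NWW}.

\section{Preliminaries}

The dimension $d\ge2$ is fixed, $m\ge n$, $n$ is large, and $L=\ln n$. The constants $C,c$ and those in $\lesssim,\asymp$ depend only on $d$. We write $|\cdot|$ for the Euclidean norm, $\pi_0$ for the uniform distribution on $\mathbb S^{d-1}$, and $\av{X}=\frac1m\sum_kX_k$ for an average over neurons. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

\subsection{Problem setup}

The network is $f(x;\Theta)=\sum_{k=1}^ma_k\sigma(b_k^Tx)$, with $\sigma(t)=\max(t,0)$. It starts from $a_k(0)=0$ and $b_k(0)=b_k^0$. This is the case $\beta=0$ of \cite{EMW}.

\begin{assumption}
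The $x_i$ and $b_k^0$ have law $\pi_0$, the labels $y_i$ are standard Gaussian, and all are independent.
\end{assumption}

For $v\in\RR^n$ and $b\in\RR^d$ put
\[
U_v(b)=\sum_iv_i\sigma(b^Tx_i),\qquad \nabla U_v(b)=\sum_iv_i\sigma'(b^Tx_i)x_i .
\]
Let $f(t)\in\RR^n$ be the outputs on the training set, and let $e=y-f$. The gradient descent (GD) dynamics of $\frac12|e|^2$, which is that of \cite{EMW} run $n$ times faster, is
\begin{equation}\label{eq:gd}
\dot a_k=U_e(b_k),\qquad \dot b_k=a_k\nabla U_e(b_k).
\end{equation}
Our results hold for every absolutely continuous solution, with any values $\sigma'(0)\in[0,1]$. The $x_i$ are almost surely in general position. Hence each such value of $\nabla U_v(b)$, $b\ne0$, is a convex combination of ordinary gradients at arbitrarily close points, and gradient bounds on open sets cover all of them. The chain rule holds for almost every $t$ and gives
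\begin{equation}\label{eq:ids}
\tfrac{d}{dt}\tfrac12|e|^2=-|\dot\Theta|^2,\qquad \tfrac{d}{dt}|a|^2=2e^Tf,\qquad |b_k|^2=1+a_k^2 .
\end{equation}

\subsection{The random feature model}

Let $\Phi_{ik}=\sigma(x_i^Tb_k^0)$ and $G=\Phi\Phi^T$. With the first layer frozen, the residual is $\tilde e(t)=e^{-tG}y$ and the outputs are $\tilde f=y-\tilde e$. Note that $|\tilde f(t)|$ is nondecreasing. Define
\[
u_t=U_{\tilde e(t)},\qquad A_t=\int_0^tu_\tau\,d\tau .
\]
The output weights are $\tilde a_k(t)=A_t(b_k^0)$, and the model is $f^{\rm ker}_t(x)=\sum_k\tilde a_k(t)\sigma(x^Tb_k^0)$. We compare the two models through
\[
z=\tilde f-f=e-\tilde e,\qquad w_t=U_{z(t)},\qquad \cD=\sup_{t>0}\frac{|z(t)|}{|\tilde f(t)|}.
\]
Finally, put $\Omega=\min\{m/m_*,\,n\}$.

\section{Analysis at a fixed length scale}

\subsection{Properties of the initialization}

Let $\ell_1$ be a small constant, and define
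\[
\ell_0=(L^4/n)^{1/(d-1)},\qquad T_\ell=\frac1{mn\,\ell^{d+2}} .
\]
The random feature model resolves the length $\ell$ at time about $T_\ell$.

For $\ell\le\ell_1$, cut the faces of $[-1,1]^d$ into congruent cubes $Q$ of side $\asymp\ell$, called \emph{$\ell$-cells}. Let $Q^*$ be the concentric open cube with three times the side, in the same hyperplane. We say that a vector belongs to $Q$ or $Q^*$ if a positive multiple of it does. By homogeneity, passing between the sphere and a face changes $U_v$ by a bounded factor.

We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL}. For a class of VC dimension at most $V\ge1$, with probability at least $1-n^{-3}$ every set $S$ in the class satisfies
\begin{equation}\label{eq:vc}
\tfrac12n\pi_0(S)-CVL\le\#\{i:x_i\in S\}\le2n\pi_0(S)+CVL .
\end{equation}
The analogous bound holds for the $b_k^0$. Caps, slabs and other semialgebraic sets of bounded complexity have $V\lesssim1$.

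We also need a mollifier. Choose $\chi(t)=\sum_{j=d+2}^{2d+4}c_j(1-t^2)_+^j$ with integral one and vanishing moments of orders $1,\dots,2d+4$. This is possible because such sums are the products of $(1-t^2)_+^{d+2}$ with all even polynomials of degree at most $2d+4$. The one-dimensional marginal of $(1-|b|^2)_+^{j-(d-1)/2}$ is a multiple of $(1-t^2)_+^j$. So $\chi$ is the marginal of a bounded radial function $\kappa$ supported in the unit ball of $\RR^d$. Put $\kappa_\ell=\ell^{-d}\kappa(\cdot/\ell)$.

\begin{lemma}\label{lem:poly}
W.h.p., for all $\ell\in[\ell_0,\ell_1]$ and $v\in\RR^n$ there are polynomials $P_Q$ of degree at most $d+2$, depending linearly on $v$, such that
\[
\sum_Q\sup_{Q^*}\big(|U_v-U_v*\kappa_\ell|+|U_v-P_Q|+\ell|\nabla U_v-\nabla P_Q|\big)^2\lesssim n\ell^3|v|^2 .
\]
\end{lemma}

Appendix \ref{app:poly} contains the proof. It follows that the values of $U_v$ at the neurons control it on every cell that they have not vacated.

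\begin{lemma}\label{lem:samp}
There is a constant $\eta_0>0$ such that w.h.p.\ the following holds for all $\ell\in[\ell_0,\ell_1]$, all $v$ and all $b_1,\dots,b_m$. Call a cell good if at least half of the neurons that start in it satisfy $|b_k-b_k^0|\le\eta_0\ell$. Then
\[
m\ell^{d-1}\sum_{Q\ \rm good}\sup_{Q^*}\big(|U_v|+\ell|\nabla U_v|\big)^2\lesssim\sum_kU_v(b_k)^2+\frac{|v|^2}{T_\ell}.
\]
\end{lemma}

\begin{proof}
Write $\|P\|=\sup_{Q^*}|P|$. By rescaling and compactness, if $\|P_Q\|>0$ then the set $\{|P_Q|\le c\|P_Q\|\}$ fills an arbitrarily small fraction of $Q$ when $c$ is small. By \eqref{eq:vc}, it contains at most a quarter of the $\asymp m\ell^{d-1}$ neurons that start in $Q$. The gradient of $P_Q$ along $Q^*$ is at most $C\|P_Q\|/\ell$. So for small $\eta_0$, a quarter of the neurons of a good cell project to points of $Q^*$ where $|P_Q|\gtrsim\|P_Q\|$. This gives
\[
m\ell^{d-1}\|P_Q\|^2\lesssim\sum_{k:\,b_k^0\in Q}U_v(b_k)^2+m\ell^{d-1}\sup_{Q^*}|U_v-P_Q|^2 .
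\]
Summing and using Lemma \ref{lem:poly} bounds $U_v$ and its gradient along $Q^*$. The remaining derivative is given by $b^T\nabla U_v(b)=U_v(b)$.
\end{proof}

Taking $b_k=b_k^0$, we get for all unit $b$ and $\ell\ge\ell_0$
\begin{equation}\label{eq:point}
|U_v(b)|+\ell|\nabla U_v(b)|\lesssim\sqrt{n\ell^3}\,\big(|v|+\sqrt{T_\ell}\,|\Phi^Tv|\big).
\end{equation}
For $\ell>\ell_1$ this is just the Cauchy--Schwarz inequality. Since $m\ge n$, both lemmas also hold on $[\ell_0,\ell_1]$ with the roles of the $x_i$ and the $b_k^0$ exchanged. In particular,
\begin{equation}\label{eq:pop}
n\Big\|\sum_ka_k\sigma(x^Tb_k^0)\Big\|_{L^2(\pi_0)}^2\lesssim|\Phi a|^2+\frac{|a|^2}{T_\ell}\qquad\text{for all }a\in\RR^m .
\end{equation}

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $G$, and let $\Pi_\mu$ be its spectral projection onto $[0,\mu]$.

\begin{lemma}\label{lem:spec}
The following hold w.h.p.
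\begin{enumerate}
\item[(a)] $\mu_j\lesssim mn\max\{j^{-1/(d-1)},\ell_0\}^{d+2}$ for all $j$.
\item[(b)] Let $C\ell_0\le\ell\le\ell_1$. For every $k$, the vectors $p=(\sigma(x_i^Tb_k^0))_i$ and $q_j=(\sigma'(x_i^Tb_k^0)x_{ij})_i$ satisfy
\[
|\Pi_{1/T_\ell}p|^2\gtrsim n\ell^3,\qquad\sum_{j=1}^d|\Pi_{1/T_\ell}q_j|^2\gtrsim n\ell .
\]
\item[(c)] Let $\Omega\ge L^C$ and fix $\vartheta\in[1,\sqrt\Omega]$. For $\ell\in[\ell_0,\ell_1]$, at least $c\ell^{1-d}$ eigenvalues exceed $c/T_\ell$. All but $Ln/\vartheta$ eigenvalues exceed $cm(n\vartheta)^{-3/(d-1)}$.
\end{enumerate}
\end{lemma}

This is proved in Appendix \ref{app:spec}. From now on we condition on inputs and initial weights with these properties. The symbol $\EE_y$ denotes expectation over the labels.

\subsection{The force field of the random feature model}

Fix $\ell\ge\ell_0$, a time $T\ge T_\ell$ and a ratio $R\ge\eta_0^{-2}$ with $r:=R\ell\le\ell_1$. Put
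\[
N=\ell^{1-d},\qquad\cN=TN,\qquad\varepsilon=T\sqrt{n\ell},\qquad\Lambda=\frac T{T_\ell}\Big(1+L^4\frac{\ell_0^3}{\ell^3}\Big).
\]
The output weights will have size $\varepsilon\ell$, so $\varepsilon$ plays the role of $a/h$ in the introduction. We often use the identities
\[
Tmn\ell^3=(T/T_\ell)N,\qquad m\varepsilon^2\ell^2=(T/T_\ell)\cN .
\]

Let $\omega(s)=\min\{s/\ell,\sqrt{s/\ell}\}+s/\sqrt\ell$. Let $M_k(t)$ be the least $M\ge1$ such that
\begin{equation}\label{eq:M}
\begin{aligned}
|u_t(b_k^0)|+\ell\sup_{|b-b_k^0|<\ell}|\nabla u_t(b)|&\le M\sqrt{n\ell^3},\\
|u_t(b)-u_t(b_k^0)|&\le M\sqrt{n\ell^3}\;\omega(|b-b_k^0|)\quad\text{for all }b\in\RR^d .
\end{aligned}
\end{equation}
Set $M_k^2=\frac1T\int_0^TM_k(t)^2dt$. Then $|\tilde a_k(t)|\le\varepsilon\ell M_k$ on $[0,T]$. Define also
\begin{align*}
H_t&=(n\ell^3)^{-1/2}\sup_{\mathbb S^{d-1}}\big(|u_t|+\ell|\nabla u_t|\big),\\
\xi_t^2&=r^{d-1}\sum_i(f_t^{\rm ker}*\kappa_r)(x_i)^2+\frac{r^d}{mT}\Big\|\sum_k\tilde a_k(t)\kappa_r(b_k^0-\cdot)\Big\|_{L^2(\RR^d)}^2,\\
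\Gamma&=\Lambda+\frac{|\tilde f(T)|^2}N+\av{M^{60}}+\sqrt\ell\,\max_kM_k^2+\frac1T\int_0^T\xi_t^2\,dt .
\end{align*}

\begin{lemma}\label{lem:field}
We have $\EE_y\Gamma\lesssim\Lambda$, and $\EE_yH_t^4\lesssim L^2$ for $t\ge T/4$. For unit $b_0$ and $\rho\ge L/n$, the variable $\sup_{|b-b_0|<\rho}|\nabla u_t(b)-\nabla u_t(b_0)|$ has sub-Gaussian norm $\lesssim\sqrt{n\rho}$.
\end{lemma}

\begin{proof}
We start with the last claim. Only the $O(n\rho)$ samples with $|b_0^Tx_i|\le\rho$ contribute, and half-spaces form a VC class. So Dudley's bound for the expected supremum is $C\sqrt{n\rho}$. The contraction $e^{-tG}$ only decreases the canonical metric, so this holds for every $t$. Gaussian concentration gives the tail. See \cite{Ver} for these facts.

Let $\ell_t=\ell\max\{1,T_\ell/t\}^{1/(d+2)}$, so that $T_{\ell_t}\le t$. Apply \eqref{eq:point} at scale $\ell_t$ and use $\|\Phi^Te^{-tG}\|\le t^{-1/2}$. The Gaussian variables $u_t(b_0)$ and $\nabla u_t(b_0)$ then have variances $\lesssim n\ell_t^3$ and $\lesssim n\ell_t$. Hence the supremum of $|u_t|+\ell|\nabla u_t|$ on the $\ell$-ball around $b_0$ has sub-Gaussian norm $\lesssim\sqrt{n\ell_t^3}$.

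On a cap of radius $2^j\ell$ a union bound loses a factor $\sqrt{j+1}$, and on the whole sphere it loses $\sqrt{\ln(1/\ell)}$. The latter gives the bound on $H_t$. For $|b-b_k^0|\le1$ the loss is absorbed by $\omega$, since $\sum_j2^{-j/2}\sqrt{j+1}<\infty$. For larger distances we use homogeneity and the term $s/\sqrt\ell$. So $M_k(t)$ has sub-Gaussian norm $\lesssim(\ell_t/\ell)^{3/2}$, and $\max_kM_k(t)\lesssim1+H_t$. Since $3<d+2$, we have $\int_0^T(\ell_t/\ell)^3dt\lesssim T$. Minkowski's inequality now bounds the two terms of $\Gamma$ that involve $M$.

By Lemma \ref{lem:spec}(a), $\EE_y|\tilde f(T)|^2\le\sum_j\min\{1,T\mu_j\}\lesssim\Lambda N$.

The linear map $y\mapsto\tilde a(t)$ has norm at most $\sqrt t$, and $\|\kappa_r\|_{L^2}^2\asymp r^{-d}$. So the second term of $\xi_t^2$ has mean $O(1)$. By \eqref{eq:pop}, the map $y\mapsto f_t^{\rm ker}\in L^2(\pi_0)$ has squared norm $\lesssim\Lambda/n$. A homogeneous $F$ satisfies $|F*\kappa_r(x_i)|^2\lesssim r^{1-d}\|F\|_{L^2(\pi_0)}^2$. Hence $(f_t^{\rm ker}*\kappa_r)(x_i)$ has variance $\lesssim\Lambda r^{1-d}/n$, which bounds the first term.
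\end{proof}

\subsection{Comparison of the two dynamics}

Write $X\lG Y$ for $X\le C\Gamma^CY$. This subsection is deterministic. We assume that
\begin{equation}\label{eq:stand}
\varepsilon\le1,\qquad\Gamma\le\ell^{-c_0}
\end{equation}
for a small constant $c_0$. Define
\[
\alpha_k=\max_{t\le T}|a_k(t)|,\quad s_k=\max_{t\le T}|b_k(t)-b_k^0|,\quad V=\av{M^2\omega(s)^2},\quad Z=\int_0^T|z|^2dt .
\]

\begin{proposition}\label{prop:apriori}
We have $\av{\alpha^2+s^2}\lG\varepsilon^2\ell^2$, $V\lG\varepsilon$, and $\int_0^T\sum_kw_t(b_k(t))^2dt\lG N$.
\end{proposition}

\begin{proof}
Let $E=N^{-1}\int_0^T|\dot\Theta|^2dt$. By Cauchy--Schwarz, $\av{\alpha^2+s^2}\le\varepsilon^2\ell^2E$. Since $\omega(s)^2\le2s/\ell+2s^2/\ell$, we get
\[
V\lG\varepsilon\sqrt E+\varepsilon^2\sqrt\ell\,E .
\]
By \eqref{eq:ids}, for each $\tau\le T$,
\[
NE=y^Tf(T)-\tfrac12|f(T)|^2\le\tfrac12|\tilde f(\tau)|^2+\sum_ka_k(T)\,u_\tau(b_k(T)).
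\]
Average over $\tau$ and use \eqref{eq:M}. This gives
\[
E\lG1+\sqrt{E(1+V)}\lG1+E^{3/4}+\ell^{1/4}E .
\]
The last term is absorbed by \eqref{eq:stand}, so $E\lG1$. The first two claims follow. The third follows from $w_t(b_k)=\dot a_k-u_t(b_k)$ and \eqref{eq:M}.
\end{proof}

The next estimate drives both theorems. Let $g_k=\int_0^T|\nabla w_t(b_k(t))|\,dt$, with the values of $\sigma'(0)$ used by the solution.

\begin{proposition}\label{prop:comp}
Put $\epsilon_\ell=R^{-1/2}+R^{d+1}\sqrt\varepsilon$ and $\epsilon_r=R^{-1/4}$. For $\rho\in\{\ell,r\}$,
\begin{equation}\label{eq:comp}
\max_{t\le T}|a-\tilde a|^2+Z\lG V\cN+\epsilon_\rho\sqrt{\cN}\,\big(\cN+(\rho/\ell)^{d+2}Z\big)^{1/2}.
\end{equation}
Moreover, there is a set $S$ that omits a fraction $\lG1/R$ of the neurons and satisfies
\begin{equation}\label{eq:g}
\sum_{k\in S}g_k^2\lG r^{-2}\big(\cN+R^{d+2}Z\big).
\end{equation}
\end{proposition}

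\begin{proof}
We have $\sum_ka_kw_t(b_k)=z^Tf$ and $\sum_k\tilde a_kw_t(b_k^0)=z^T\tilde f$. Hence
\begin{equation}\label{eq:lyap}
\frac12\frac d{dt}|a-\tilde a|^2+|z|^2=\sum_k(a_k-\tilde a_k)\big(u_t(b_k)-u_t(b_k^0)\big)-J(t),
\end{equation}
where $J(t)=\sum_k\tilde a_k\big(w_t(b_k)-w_t(b_k^0)\big)$. By \eqref{eq:M}, the integral of the absolute value of the first term on the right is $\lG\max_t|a-\tilde a|\sqrt{V\cN}$. It remains to estimate $J$.

Use $\rho$-cells. Call a neuron \emph{slow} if $s_k\le R^{-1/2}\rho$, and call a cell \emph{occupied} if at least half of the neurons that start in it are slow. An occupied cell is good at all times $t\le T$. Let $S$ be the set of slow neurons $k$ such that the ball of radius $r$ around $b_k^0$ meets only occupied cells. An unoccupied cell contains $\gtrsim m\rho^{d-1}$ neurons that are not slow, and it excludes $\lesssim mr^{d-1}$ neurons from $S$. By Proposition \ref{prop:apriori}, the fraction $\varphi$ of neurons outside $S$ therefore satisfies
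\[
\varphi\lG(r/\rho)^{d-1}R\,\varepsilon^2(\ell/\rho)^2 .
\]
This is $R^d\varepsilon^2$ if $\rho=\ell$, and at most $1/R$ if $\rho=r$. By H\"older's inequality, $|\tilde a|\lG\sqrt\cN$ and $|\tilde a_{S^c}|\lG\varphi^{1/4}\sqrt\cN$.

Let $W_t^2=\sum_kw_t(b_k)^2+|z|^2/T_\rho$. Lemma \ref{lem:samp} and Proposition \ref{prop:apriori} give
\begin{equation}\label{eq:W}
m\rho^{d-1}\!\!\sum_{Q\ \rm occupied}\!\!\sup_{Q^*}\big(|w_t|+\rho|\nabla w_t|\big)^2\lesssim W_t^2,
\qquad T\int_0^TW_t^2dt\lG\cN+(\rho/\ell)^{d+2}Z .
\end{equation}
For $\rho=r$ this already implies \eqref{eq:g}. It also shows that the neurons of $S$ contribute $\lesssim R^{-1/2}|\tilde a|W_t$ to $J$. Clearly $|\sum_{S^c}\tilde a_kw_t(b_k)|\le|\tilde a_{S^c}|W_t$.

The remaining part of $J$ involves $w_t$ on cells where we have no bound for it. With $\bar w=w_t*\kappa_r$, write
\[
\sum_{S^c}\tilde a_kw_t(b_k^0)=\sum_{S^c}\tilde a_k(w_t-\bar w)(b_k^0)+\sum_{k=1}^m\tilde a_k\bar w(b_k^0)-\sum_S\tilde a_k\bar w(b_k^0)=:J_1+J_2-J_3 .
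\]
Lemma \ref{lem:poly} at scale $r$ gives
\[
|J_1|\lesssim|\tilde a_{S^c}|\,|z|/\sqrt{T_r}\le(r/\rho)^{(d+2)/2}|\tilde a_{S^c}|W_t .
\]
For unit vectors $x$ and $b$, mollifying $\sigma(b^Tx)$ in $b$ or in $x$ gives the same result. So $J_2=\sum_iz_i(f_t^{\rm ker}*\kappa_r)(x_i)$. Since $|z|\le\sqrt T\,W_t$, we get $|J_2|\le\xi_t\sqrt{Tr^{1-d}}\,W_t$.

Finally $J_3=\int w_t\,\nu_S$, where $\nu_I=\sum_{k\in I}\tilde a_k\kappa_r(b_k^0-\cdot)$. The support of $\nu_S$ lies in occupied cells and within distance $r$ of the sphere. By \eqref{eq:W}, the integral of $w_t^2$ over it is $\lesssim rW_t^2/m$. Each point lies in $\lesssim mr^{d-1}$ of the balls, so $\|\nu_{S^c}\|_{L^2}^2\lesssim(m/r)|\tilde a_{S^c}|^2$. The norm of $\nu_S+\nu_{S^c}$ is controlled by $\xi_t$. Thus
\[
|J_3|\lesssim\big(|\tilde a_{S^c}|+\xi_t\sqrt{Tr^{1-d}}\big)W_t .
\]
Since $Tr^{1-d}\le\cN/R$, these bounds add up to
\[
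|J(t)|\lG\Big(R^{-1/2}(1+\xi_t)+\varphi^{1/4}(r/\rho)^{(d+2)/2}\Big)\sqrt\cN\,W_t .
\]
Integrating \eqref{eq:lyap} and using \eqref{eq:W} proves \eqref{eq:comp}.
\end{proof}

\section{Analysis above the threshold}

\begin{theorem}\label{thm:upper}
For each $d\ge2$ there are $C,c,c'>0$ with the following property. Let $m\ge m_*L^C$ and $T_*=\Omega^{c'}n^{3/(d-1)}/m$. Then w.h.p.\ every solution of \eqref{eq:gd} satisfies
\begin{enumerate}
\item[(a)] $\cD\le\Omega^{-c}$;
\item[(b)] $\frac1n|e(t)|^2+\frac1n|\tilde e(t)|^2\le\Omega^{-c}$ for all $t\ge T_*$;
\item[(c)] $\int\min\{1,|f(x;\Theta_t)-f_t^{\rm ker}(x)|\}\,d\pi_0(x)\le\Omega^{-c}$ for all $t\le T_*$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $d\ge6$ the width is $n\,\mathrm{polylog}(n)$. This is optimal up to the logarithm, because $\Phi$ has rank at most $m$ and so $\EE_y|\tilde e(t)|^2\ge n-m$ at every width.
\end{remark}

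\subsubsection*{Proof of Theorem \ref{thm:upper}}

Let $\vartheta=\Omega^{c_1}$ and $R=\Omega^{c_2}$, with $c_1\ll c_2\ll1$, and take $c'=4c_1$. The constant $C$ is chosen last, so that $\vartheta$ exceeds every power of $L$ that occurs below.

\paragraph{Early times.} Let $\tau=mnt\le n^{1/4}$. W.h.p.\ $|e|\le|y|\le2\sqrt n$. Then \eqref{eq:gd} gives $|a_k|\lesssim\tau/m$ and $|b_k-b_k^0|\lesssim(\tau/m)^2$. Hence $\dot e=-G_te$ with $\|G_t-G\|\lesssim mn(\tau/m)^2$, and Duhamel's formula gives $|z|\lesssim\tau^3\sqrt n/m^2$. Testing $G$ on the constant vector shows that $\mu_1\gtrsim mn$. So w.h.p.\ $|\tilde f(t)|\ge\min\{\tau,1\}/L$ for all $t$. Thus $|z|/|\tilde f|\le n^{-1/2}$ in this range.

\paragraph{Intermediate times.} Consider the $O(L)$ times $T=2^{-j}T_*$, $j\ge0$, with $mnT\ge n^{1/4}$. For each of them take $\ell=\max\{\ell_0,(mnT)^{-1/(d+2)}\}$. Then $\ell\le n^{-1/(4d+8)}$ and $\Lambda\le L^{O(1)}\vartheta^4$. Since $\ell\ge n^{-1/(d-1)}$,
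\[
\varepsilon=\frac{T/T_\ell}{m\sqrt n\,\ell^{d+3/2}}\le\frac{\Lambda\,n^{(d+4)/(2d-2)}}{m}\le\frac\Lambda\Omega .
\]
By Lemma \ref{lem:field} and Markov's inequality, w.h.p.\ $\Gamma+\frac1T\int_{T/4}^TH_t^4dt\le\vartheta^5$ for all these $T$. So \eqref{eq:stand} holds, and $\epsilon_\ell\le2R^{-1/2}$. Proposition \ref{prop:comp} with $\rho=\ell$ and Young's inequality give
\begin{equation}\label{eq:avg}
\max_{t\le T}|a-\tilde a|^2+Z\le\vartheta^{O(1)}R^{-1/2}\cN .
\end{equation}

We turn this into a bound at each time. We have $\frac12\frac d{dt}|z|^2=z^TG\tilde e-z^T\dot f$, and
\[
z^T\dot f=\sum_k\big[w_t(u_t+w_t)+a_k^2\,\nabla w_t^T(\nabla u_t+\nabla w_t)\big](b_k).
\]
Complete the squares, and use $|G\tilde e(t)|\le|\tilde f(t)|/t$ and Proposition \ref{prop:apriori}. On $[T/4,T]$ this gives
\[
\frac12\frac d{dt}|z|^2\le\frac14\sum_k\big[u_t^2+a_k^2|\nabla u_t|^2\big](b_k)+\frac{|z||\tilde f|}t\lG\frac{NH_t^2+\sqrt N|z|}T .
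\]
For $t\in[T/2,T]$, integrate this up to $t$ from the time in $[t-R^{-1/3}T,t]$ at which $|z|$ is smallest. By \eqref{eq:avg} and Cauchy--Schwarz, $|z(t)|^2\le\vartheta^{O(1)}R^{-1/6}N$.

By Lemma \ref{lem:spec}(c), $|\tilde f(T/2)|^2$ is at least a constant times a chi-square variable with $\gtrsim N$ degrees of freedom. So w.h.p.\ it is $\gtrsim N$ for all our $T$. Therefore $|z|/|\tilde f|\le R^{-1/20}$ on $(0,T_*]$.

\paragraph{Late times.} Lemma \ref{lem:spec}(c) gives $\EE_y|\tilde e(T_*)|^2\le Ln/\vartheta+ne^{-c\vartheta}$. So w.h.p.\ $|\tilde e(T_*)|^2\le n/\sqrt\vartheta$. Both losses are nonincreasing. Hence for $t\ge T_*$,
\[
|z(t)|\le|e(t)|+|\tilde e(t)|\le|z(T_*)|+2|\tilde e(T_*)|,
\]
while $|\tilde f(t)|\gtrsim\sqrt n$. This proves (a) and (b).

\paragraph{Test points.} Take $T=T_*$, so that $\ell=\ell_0$, and let $F=f(\cdot\,;\Theta_t)-f_t^{\rm ker}$ with $t\le T$. Then
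\[
F(x)=\sum_k(a_k-\tilde a_k)\sigma(x^Tb_k^0)+\sum_ka_k\big(\sigma(x^Tb_k)-\sigma(x^Tb_k^0)\big).
\]
By \eqref{eq:avg}, the first sum is a mixture of functions $\pm\sigma(b^Tx)$, $|b|=1$, of total mass at most $K_1=\vartheta^{O(1)}R^{-1/4}\sqrt{m\cN}$. Integrating along the segments from $b_k^0$ to $b_k$, the second is a mixture of functions $\mathbf 1\{b^Tx>0\}\,x^Tb'$, $|b'|=1$, of total mass at most $K_2=\vartheta^{O(1)}\cN$. We prove a uniform law of large numbers for this deterministic class.

Use $\rho$-cells with $\rho=\vartheta\ell$. On each cell, let $IF$ be the linear function that agrees with $F$ at one vertex and its $d-1$ neighbors. If $\psi$ is one of the two kinds of functions above, then $\psi-I\psi$ vanishes outside a slab of width $O(\rho)$. It is bounded by $C\rho$ for the first kind and by $C$ for the second. The first family has a $1/n^2$-net of polynomial size. The second is linear in $b'$, and has polynomially many sign patterns on the samples and vertices. By \eqref{eq:vc} and Massart's lemma, the Rademacher complexity of the functions $F-IF$ is
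\[
\lesssim K_1\sqrt{L\rho^3/n}+K_2\sqrt{L\rho/n}\le\vartheta^{O(1)}\big(R^{-1/4}+\varepsilon\big).
\]
Here we used $m\cN\ell^3\le\Lambda n$ and $\cN\sqrt{\ell/n}\le\varepsilon$.

The functions $IF$ are bounded by $n^{O(1)}$ and lie in a space of dimension $O(\rho^{1-d})$. So they have a $1/n$-net of logarithmic size $O(L\rho^{1-d})\le n/\vartheta$. For each element $F_0$ of the net, apply symmetrization, contraction and McDiarmid's inequality to $\min\{1,|F_0+F-IF|\}$. A union bound shows that w.h.p.\ the empirical and population means of $\min\{1,|F|\}$ differ by $O(\vartheta^{-1/2})$ over the whole class. The empirical mean is at most $|z|/\sqrt n\le2\cD$. This proves (c). \qed

\section{Analysis below the threshold}

\begin{theorem}\label{thm:lower}
Let $2\le d\le5$. There is $C$ such that for every $\delta>0$ there is $\gamma>0$ with the following property. If $n$ is large and $n\le m\le m_*/L^C$, then with probability at least $1-\delta$ every solution of \eqref{eq:gd} satisfies
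\[
\cD\ge\gamma,\qquad\sup_{t>0}\frac{|z(t)|}{\sqrt n}\ge\gamma\Big(\frac m{m_*}\Big)^{\frac{d-1}{2d+3}} .
\]
\end{theorem}

\begin{remark}
At $m=m_*/L^C$ the second bound is an inverse power of $\ln n$. So the exponent in Theorem \ref{thm:upper} cannot be lowered even if the relative error $\cD$ is replaced by the absolute error.
\end{remark}

\subsection{Alignment of the features}

Let $T=T_\ell$ with $C\ell_0\le\ell\le\ell_1$. To first order, neuron $k$ should move by $\Delta_k$, and $\sum_kA_T(b_k)^2$ should change by $2\cF$, where
\[
\Delta_k=\int_0^TA_t(b_k^0)\nabla u_t(b_k^0)\,dt,\qquad\cF=\sum_kA_T(b_k^0)\,\nabla A_T(b_k^0)^T\Delta_k .
\]

\begin{lemma}\label{lem:wick}
For every $\theta>0$, the probability over $y$ that $|\cF|\le\theta\varepsilon^2\cN$ is $\lesssim\theta^{1/4}$.
\end{lemma}

\begin{proof}
Let $B_t=\int_0^te^{-\tau G}d\tau$. Fix $k$ and a coordinate $j$, and let $p$ and $q=q_j$ be as in Lemma \ref{lem:spec}(b). Then $A_t(b_k^0)=p^TB_ty$ and $\partial_jA_t(b_k^0)=q^TB_ty$. The matrices $B_t$ are symmetric and commute. By Wick's formula, the $(k,j)$ term of $\EE_y\cF$ is
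\[
\int_0^T\Big[(p^TB_TB_tp)(q^TB_T\dot B_tq)+(p^TB_T^2q)(p^TB_t\dot B_tq)+(p^TB_TB_tq)(p^TB_T\dot B_tq)\Big]dt .
\]
The second and third products each integrate to $\frac12(p^TB_T^2q)^2\ge0$. In the first product both matrices are positive semidefinite. On the range of $\Pi_{1/T}$ they are at least $cTt$ and $cT$. So the first product contributes $\gtrsim T^4|\Pi_{1/T}p|^2|\Pi_{1/T}q|^2$. Lemma \ref{lem:spec}(b) now gives
\[
\EE_y\cF\gtrsim mT^4n^2\ell^4=\varepsilon^2\cN .
\]
The claim follows from the Carbery--Wright inequality \cite{CW}: a nonzero polynomial $\cF$ of degree at most four in Gaussian variables satisfies $\mathbb P(|\cF|\le\theta\,\EE|\cF|)\le C\theta^{1/4}$, with $C$ absolute.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\varepsilon$ be a small constant, to be chosen in terms of $\delta$. Define $\ell$ by $m\sqrt n\,\ell^{d+3/2}=1/\varepsilon$, and let $T=T_\ell$, so that $\varepsilon=T\sqrt{n\ell}$. Put $R=\varepsilon^{-10}$. The assumptions on $m$ give $\ell\to0$ and $\ell/R\ge L^2\ell_0$ for large $n$. Let $M'_k$ and $\Gamma'$ be the quantities associated with $\ell'=\ell/R$ and $T'=T_{\ell'}$. At both scales $\Lambda\le2$. Define
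\[
O_k=\varepsilon^{-1.2}\int_0^T\sup_{|b-b_k^0|<\varepsilon^{0.4}\ell}|\nabla u_t(b)-\nabla u_t(b_k^0)|\,dt .
\]
By Lemma \ref{lem:field}, $\Gamma+\Gamma'+\av{O^6}\le C/\delta$ with probability at least $1-\delta/3$. We work on this event. In the rest of this proof, implicit constants may depend on $\delta$ but not on $\varepsilon$.

Suppose that some solution satisfies
\begin{equation}\label{eq:hyp}
\max_{t\le T}|z(t)|\le R^{-d-2}\sqrt N .
\end{equation}
We will deduce that $|\cF|\lesssim\varepsilon^{2.2}\cN$. Note that \eqref{eq:hyp} gives $R^{d+2}Z\le\cN=m\varepsilon^2\ell^2$.

\paragraph{Most neurons move little.} Call neuron $k$ \emph{tame} if
\[
g_k\le\varepsilon^2,\qquad M_k\le\varepsilon^{-0.05},\qquad\alpha_k\le\varepsilon^{-0.5}\ell .
\]
By \eqref{eq:g}, the bound on $\av{M^{60}}$ and Proposition \ref{prop:apriori}, the other neurons form a fraction $\lesssim\varepsilon^3$. While a tame neuron stays within $\ell$ of $b_k^0$, it has moved by at most $\alpha_k(\varepsilon M_k+g_k)$. Hence
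\begin{equation}\label{eq:tame}
s_k\le2\varepsilon M_k\alpha_k<\varepsilon^{0.4}\ell\qquad\text{for tame }k .
\end{equation}
So the tame neurons contribute $\lesssim\varepsilon^{3.8}$ to $V$. For the others, use $(1+\omega(s))^2\lesssim1+s/\ell+s^2/\ell$ and H\"older's inequality:
\begin{equation}\label{eq:wild}
\av{M^2(1+\omega(s))^2\,\mathbf 1_{\rm not\ tame}}\lesssim\varepsilon^{3\cdot\frac{29}{30}}+\varepsilon\cdot\varepsilon^{3(\frac12-\frac1{30})}+\sqrt\ell\lesssim\varepsilon^{2.4}.
\end{equation}
Thus $V\lesssim\varepsilon^{2.4}$. Proposition \ref{prop:comp} with $\rho=r$, followed by \eqref{eq:M}, gives
\begin{equation}\label{eq:close}
\max_{t\le T}|a-\tilde a|^2+\sum_k\big(a_k(T)-A_T(b_k(T))\big)^2\lesssim\varepsilon^{2.4}\cN .
\end{equation}

\paragraph{An approximate conservation law.} We first show that
\begin{equation}\label{eq:corr}
|\tilde e(\tau)^Tz(t)|\lesssim N/R\qquad\text{for all }\tau,t\le T .
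\end{equation}
Cauchy--Schwarz is not enough here, since $|\tilde e|$ has order $\sqrt n$. Write
\[
\tilde e(\tau)=\frac1{T'}\int_0^{T'}\big(\tilde f(\tau')-\tilde f(\tau)\big)d\tau'+\frac1{T'}\int_0^{T'}\tilde e(\tau')\,d\tau' .
\]
The first vector has norm $\lesssim R^{(d-1)/2}\sqrt N$, so \eqref{eq:hyp} handles it. The inner product of the second with $z(t)$ is
\[
\frac1{T'}\sum_k\big(\tilde a_kA_{T'}(b_k^0)-a_kA_{T'}(b_k)\big).
\]
By \eqref{eq:M} at scale $\ell'$, both values of $|A_{T'}|/T'$ are at most
$R^{-1}\sqrt{n\ell^3}\,M_k'\big(1+\sqrt{s_k/\ell}+s_k/\sqrt\ell\big)$.
The sum is therefore $\lesssim R^{-1}\sqrt{mn\ell^3\cN}=N/R$, which proves \eqref{eq:corr}.

Now evaluate all parameters at time $T$. The second identity in \eqref{eq:ids} also holds for the random feature model. Hence
\begin{align*}
|a|^2-|\tilde a|^2&=2\int_0^T\big(z^T\tilde f-z^T\tilde e-|z|^2\big)dt=O(\cN/R),\\
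\sum_ka_kA_T(b_k)-|\tilde a|^2&=-\int_0^T\tilde e(\tau)^Tz(T)\,d\tau=O(\cN/R).
\end{align*}
Expand the second term of \eqref{eq:close}, and recall that $\tilde a_k=A_T(b_k^0)$. We obtain
\begin{equation}\label{eq:cons}
\Big|\sum_kA_T(b_k)^2-\sum_kA_T(b_k^0)^2\Big|\lesssim\varepsilon^{2.4}\cN .
\end{equation}

\paragraph{The first-order term.} By \eqref{eq:wild}, the neurons that are not tame contribute $\lesssim\varepsilon^{2.4}\cN$ to the difference in \eqref{eq:cons}. They also contribute $\lesssim\varepsilon^{2.4}\cN$ to $\cF$, whose $k$th term is at most $\varepsilon^4\ell^2M_k^4$. The squares $(A_T(b_k)-A_T(b_k^0))^2$ sum to at most $V\cN$.

Let $\zeta_k^2=\frac1T\int_0^T(a_k-\tilde a_k)^2dt$. By \eqref{eq:close}, $\av{\zeta^2}^{1/2}\lesssim\varepsilon^{2.2}\ell$. For a tame neuron, \eqref{eq:gd} and \eqref{eq:tame} give
\begin{align*}
\big|A_T(b_k)-A_T(b_k^0)-\nabla A_T(b_k^0)^T(b_k-b_k^0)\big|&\le2\varepsilon^{2.2}O_kM_k\alpha_k,\\
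|b_k-b_k^0-\Delta_k|&\le\varepsilon M_k\zeta_k+\alpha_k\big(\varepsilon^{1.2}O_k+\varepsilon^2\big).
\end{align*}
We have $|A_T(b_k^0)|\le\varepsilon\ell M_k$ and $|\nabla A_T(b_k^0)|\le\varepsilon M_k$. By H\"older's inequality, these errors add up to $\lesssim m\varepsilon^{4.2}\ell^2$. Therefore
\[
\sum_kA_T(b_k)^2-\sum_kA_T(b_k^0)^2=2\cF+O(\varepsilon^{2.2}\cN).
\]
Together with \eqref{eq:cons}, this gives $|\cF|\lesssim\varepsilon^{2.2}\cN$.

By Lemma \ref{lem:wick}, this last event has probability $\lesssim\varepsilon^{0.05}$, which is below $\delta/3$ for small $\varepsilon$. So with probability at least $1-\delta$, no solution satisfies \eqref{eq:hyp}. Both claims follow, because $|\tilde f(t)|\lesssim\sqrt N$ on $[0,T]$ and $\sqrt{N/n}=(\varepsilon m/m_*)^{(d-1)/(2d+3)}$. \qed

\section{Conclusion}

Two widths matter when a network is trained on random labels. The frozen features can fit the labels from width about $n$. The motion of the features becomes negligible from width about $n^{(d+4)/(2d-2)}$. From dimension six on, the first condition implies the second, and the conclusion of \cite{EMW} extends to nearly all widths above $n$. Below dimension six, there is a polynomial range of widths in which the network has far more neurons than samples and still departs from its random feature model.

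Theorem \ref{thm:upper} measures closeness more weakly than \cite{EMW}, which treats arbitrary labels in the uniform norm. We show that the training error becomes small, but not that it converges to zero for fixed $n$, and we compare the models at test points only up to time $T_*$.\appendix

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}

Let $\phi=\sigma-\sigma*\chi$, so that $\phi''=\delta_0-\chi$. Each of $\phi$, $\phi'$ and $\chi^{(d+1)}$ is piecewise polynomial, supported in $[-1,1]$, and orthogonal to the polynomials of degree at most $d$. For any such $\psi$ we show that w.h.p., for all $\ell\in[\ell_0,\ell_1]$ and all $v$,
\begin{equation}\label{eq:master}
\sum_Q\sup_{b\in Q^*}\Big|\sum_iv_i\psi(b^Tx_i/\ell)\Big|^2\lesssim n\ell\,|v|^2 .
\end{equation}
This implies the lemma. Indeed,
\[
U_v-U_v*\kappa_\ell=\ell\sum_iv_i\phi(b^Tx_i/\ell),\qquad
\partial^{I}(U_v*\kappa_\ell)=\ell^{-d-2}\sum_iv_ix_i^{I}\chi^{(d+1)}(b^Tx_i/\ell)
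\]
for every multi-index $I$ of order $d+3$. Monomials in $x_i$ can be absorbed into $v$. So we may take for $P_Q$ the Taylor polynomial of $U_v*\kappa_\ell$ at the center of $Q$.

Normalize $|\psi|\le1$. By duality, \eqref{eq:master} says that $\sum_iF(x_i)^2\lesssim n\ell$ for all functions
\[
F(x)=\sum_Q\theta_Q\psi(b_Q^Tx/\ell),\qquad b_Q\in Q^*,\quad|\theta|=1 .
\]

We first show that $\|F\|_{L^2(\pi_0)}^2\lesssim\ell$. Take two of the directions $b_Q/|b_Q|$, at angle $\alpha$, and let $s=\sin\alpha$. The inner product of the two ridge functions is always $O(\ell)$. Suppose $s\ge10\ell$. If $d=2$, their supports are disjoint. If $d\ge3$, the projections $(t,t')$ of $x$ on the two directions have density
\[
C_d\,s^{-1}\big(1-t^2-(t'-t\cos\alpha)^2/s^2\big)^{(d-4)/2}.
\]
On $|t|,|t'|\le\ell$, its derivative of order $d+1$ in $t'$ is $O(s^{-d-2})$. By the vanishing moments, the inner product is $O(\ell(\ell/s)^{d+2})$. For a given cell, $O(K^{d-1})$ cells have $s\le K\ell$. So the Gram matrix has absolute row sums $O(\ell)$, as required.

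Next we pass to the sample. Each $x$ lies in the support of at most $\nu\asymp\ell^{2-d}$ terms, so $|F|\le\sqrt\nu$. Fix a level $\lambda>0$. Discard the terms with $|\theta_Q|\le\lambda/(8\nu)$, which changes $F$ by at most $\lambda/8$. Keep each other term independently with probability
\[
p_Q=\min\{1,\;C_1L\nu\theta_Q^2/\lambda^2\},
\]
and divide it by $p_Q$. Call the result $F'$. At each $x$, the variance of $F'(x)$ is at most $\lambda^2/(C_1L)$, and every term with $p_Q<1$ is at most $8\lambda/(C_1L)$. For large $C_1$, Bernstein's inequality gives $|F'(x)-F(x)|\le\lambda/4$ with probability at least $1-n^{-10}$. So some realization has $q\lesssim L\nu/\lambda^2$ terms and is within $\lambda/4$ of $F$ at all samples and outside a set of measure $n^{-9}$.

For two-layer networks $F'$ with $q\ge1$ units and a fixed piecewise polynomial activation, the sets $\{|F'|>\text{const}\}$ have VC dimension $O(q\ln(2q))$ \cite{BMM}. Apply \eqref{eq:vc} to these classes for all $q\le n$. W.h.p., uniformly in $\ell$, $F$ and $\lambda$,
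\[
\#\{i:|F(x_i)|>\lambda\}\lesssim n\,\pi_0(|F|>\lambda/2)+n^{-8}+L^3\nu/\lambda^2 .
\]
Multiply by $\lambda^2$ and sum over the $O(L)$ dyadic levels between $\sqrt\ell$ and $\sqrt\nu$. This gives
\[
\sum_iF(x_i)^2\lesssim n\ell+n\|F\|_{L^2(\pi_0)}^2+L^4\nu\lesssim n\ell,
\]
because $\ell\ge\ell_0$. \qed

\section{Proof of Lemma \ref{lem:spec}}\label{app:spec}

(a) The conditions $P_Q=0$ for all $Q$ define a subspace of codimension $O(\ell^{1-d})$. On it, Lemma \ref{lem:poly} gives $|\Phi^Tv|^2\lesssim|v|^2/T_\ell$. Apply the min--max principle, and use $\mu_1\le mn$ for bounded $j$.

(b) Let $\mu\ge1/T_\ell$. Apply \eqref{eq:point} to $v=\Pi_\mu p$, at the scale $\rho$ with $T_\rho=1/\mu$. Since $U_v(b_k^0)=|v|^2$, we get $|\Pi_\mu p|^2\lesssim n\ell^3(\mu T_\ell)^{3/(d+2)}$. The exponent is less than one. Summing over dyadic $\mu$, we can therefore write
\[
p=\Pi_{1/T_\ell}p+\Phi a,\qquad|a|^2\lesssim T_\ell\,n\ell^3 .
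\]
In the same way, $q_j=\Pi_{1/T_\ell}q_j+\Phi a^{(j)}$ with $|a^{(j)}|^2\lesssim T_\ell\,n\ell$.

Now use $\rho$-cells with $\rho=\ell/K$. The hyperplane orthogonal to $b_k^0$ meets $\gtrsim\rho^{2-d}$ of them. On the face containing such a cell $Q$, the affine function $x^Tb_k^0$ has slope $\asymp1$. For every polynomial $P$ of degree at most $d+2$, we have $|\sigma(x^Tb_k^0)-P|\ge c\rho$ on a fixed fraction of $Q^*$. Otherwise, after rescaling, a limit of such polynomials would equal a function with a kink. By \eqref{eq:vc}, this fraction contains $\gtrsim n\rho^{d-1}$ samples.

Take for $P$ the polynomials that Lemma \ref{lem:poly}, with roles exchanged, assigns to $\sum_la_l\sigma(x^Tb_l^0)$. The sets $Q^*$ have bounded overlap, so summing gives
\[
K^{-3}n\ell^3=n\rho^3\lesssim|p-\Phi a|^2+|a|^2/T_\rho\lesssim|\Pi_{1/T_\ell}p|^2+K^{-d-2}n\ell^3 .
\]
A large constant $K$ proves the first bound. On a face $x_j=\pm1$, the function $\sigma'(x^Tb_k^0)x_j$ has a jump of size one. The same argument gives $K^{-1}n\ell\lesssim\sum_j|\Pi_{1/T_\ell}q_j|^2+K^{-d-2}n\ell$, which proves the second.

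(c) Extend the sample by independent points to size $n'=\lfloor n\Omega\rfloor\le m$. Apply Lemma \ref{lem:samp} to the larger sample at its smallest scale, with $v$ supported on the original points. This gives
\begin{equation}\label{eq:transfer}
m\|U_v\|_{L^2(\pi_0)}^2\lesssim|\Phi^Tv|^2+mL^{16}(n\Omega)^{-3/(d-1)}|v|^2 .
\end{equation}

The integral operator with kernel $\sigma(b^Tx)$ acts on spherical harmonics of even degree $j$ by a factor of modulus $\asymp(1+j)^{-(d+2)/2}$ \cite[Appendix D]{Bach}. So every smooth even $F$ equals $\int\alpha(b)\sigma(b^Tx)d\pi_0(b)$ for some $\alpha$ with $\|\alpha\|_{L^2}\lesssim\|F\|_{H^{(d+2)/2}}$.

Take caps of radius $\rho$ whose centers and their antipodes are $5\rho$-separated, each containing $\asymp\nu$ samples. Let $v_i=\theta_j$ on the $j$th cap and $v_i=0$ elsewhere. A sum $F$ of disjoint even bumps equals $\theta_j$ on the $j$th cap and satisfies $\|F\|_{H^s}^2\lesssim\rho^{d-1-2s}|\theta|^2$. This holds first for integer $s\le d+2$, and then for $s=(d+2)/2$ by interpolation. Hence
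\[
|v|^2=\sum_iv_iF(x_i)=\int\alpha\,U_v\,d\pi_0\lesssim(\nu\rho^3)^{-1/2}|v|\,\|U_v\|_{L^2(\pi_0)} .
\]
If $\rho\ge(n\vartheta)^{-1/(d-1)}$, the last term of \eqref{eq:transfer} is negligible, and $|\Phi^Tv|^2\gtrsim m\nu\rho^3|v|^2$. So $G$ has at least as many eigenvalues $\gtrsim m\nu\rho^3$ as there are caps.

For the first claim, take $\gtrsim\ell^{1-d}$ caps of radius $\ell$, with $\nu=n\ell^{d-1}$. For the second, take $\rho=(n\vartheta)^{-1/(d-1)}$ and $\nu=1$. Center a cap at each sample that has no other point $\pm x_j$ within $5\rho$. The expected number of remaining samples is $O(n/\vartheta)$, so w.h.p.\ there are at most $Ln/\vartheta$ of them. \qed

\end{document}
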